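\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tk}{\tilde{\kappa}}

\begin{document}

\title{Additive Energy and the Minimum Singular Value of\\ Generalized Random Vandermonde Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $N\times N$ matrix ${\bf V}$ with entries $N^{-1/2}e^{2\pi i k_p\theta_j}$, where the $k_p$ are distinct integers and the phases $\theta_j$ are independent and uniform on $[0,1]$. Assume that, for some $\delta>0$, the set of exponents has additive energy at most $N^{5/2-\delta}$ and shares at most $(1-\delta)N$ elements with each of its reflections and nontrivial translates. We prove that the smallest singular values of ${\bf V}$ then have the same joint limit law as those of a complex Gaussian matrix. In particular, if $\lambda_1$ is the minimum eigenvalue of ${\bf V}^*{\bf V}$, then $N^2\lambda_1$ is asymptotically exponential with mean one. The exponent $5/2$ cannot be increased. The result applies to $k_p=p^2$, to every increasing integer polynomial sequence of degree at least two, and to $k_p=2^p$. For $k_p=\lfloor p^\alpha\rfloor$ with $\alpha\ge1$, the exponential law holds if and only if $\alpha>3/2$.
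\end{abstract}

\section{Introduction}

The minimum singular value of a square matrix governs the stability of the associated linear system, and its size for random matrices is a classical question. Edelman \cite{Ed} found its limit distribution for Gaussian matrices. Tao and Vu \cite{TV} proved that the same limit appears for i.i.d.\ entries with sufficiently many moments. These models contain $N^2$ independent random variables. The matrices of irregular Fourier sampling contain only $N$, one for each sampling point, and they can behave very differently.

Let $k_1<\dots<k_N$ be integers, which may depend on $N$, and let $\theta_1,\dots,\theta_N$ be independent and uniform on $\T=\mathbb{R}/\mathbb{Z}$. The \emph{generalized random Vandermonde matrix} of Tucci and Whiting \cite{TW} is
\begin{equation}\label{eq:V}
{\bf V}:=\frac1{\sqrt N}\begin{pmatrix}
e^{2\pi ik_1\theta_1}&\cdots&e^{2\pi ik_1\theta_N}\\
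\vdots&\ddots&\vdots\\
e^{2\pi ik_N\theta_1}&\cdots&e^{2\pi ik_N\theta_N}
\end{pmatrix}.
\end{equation}
Inverting it amounts to recovering a signal with frequencies $k_p$ from $N$ random samples. We write $\lambda_1\le\dots\le\lambda_N$ for the eigenvalues of ${\bf V}^*{\bf V}$.

For the classical exponents $k_p=p-1$, the limit moments and the existence of a limit eigenvalue distribution were obtained in \cite{RD,TW11}. It was shown in \cite{TW} that $\lambda_1$ is then exponentially small in $\sqrt N$. The same paper obtained the Marchenko--Pastur distribution for $k_p=2^p$ and asked what happens for $k_p=p^2$ and for other powers. For the squares, the Marchenko--Pastur limit follows from the divisor bound and a criterion of Bai and Zhou \cite{BZ}. Such a limit gives no lower bound for $\lambda_1$. This leaves the question that joins the two parts of \cite{TW}: for which exponents does the minimum singular value behave like that of a Gaussian matrix?

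Our answer is in terms of the representation functions and the \emph{additive energy},
\[
r_\pm(d):=\#\{(p,p'):k_p\pm k_{p'}=d\},\qquad
\En:=\sum_d r_+(d)^2=\sum_d r_-(d)^2 .
\]
The number $\En$ counts the solutions of $k_{p_1}+k_{p_3}=k_{p_2}+k_{p_4}$. It lies between $N^2$ and $N^3$, and in \cite{TW} it is the count attached to the first crossing partition. We assume that for some $\delta\in(0,1/2)$ and all large $N$,
\begin{gather}
\En\le N^{5/2-\delta},\tag{H1}\\
\max_d r_+(d)\le(1-\delta)N,\qquad \max_{d\ne0}r_-(d)\le(1-\delta)N.\tag{H2}
\end{gather}
Condition (H2) only excludes sets that are almost invariant under a reflection or a translation. Under (H1) and (H2) we prove that
\begin{equation}\label{eq:exp}
\lim_{N\to\infty}\PP\big(N^2\lambda_1>t\big)=e^{-t}\qquad(t\ge0),
\end{equation}
and that any fixed number of the smallest eigenvalues have the Gaussian joint limit (Theorem \ref{thm:main}). In the other direction, \eqref{eq:exp} fails whenever $k_N-k_1=O(N^{3/2})$ (Theorem \ref{thm:upper}). We deduce that for $k_p=\lfloor p^\alpha\rfloor$ with $\alpha\geq 1$, the law \eqref{eq:exp} holds exactly when $\alpha>3/2$, and that the exponent $5/2$ in (H1) is optimal (Theorem \ref{thm:power}).

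Related matrices with $O(N)$ random parameters were studied by Adhikari, Lemm and Yau \cite{ALY}, who proved a global law for the skew--shift. Adhikari and Lemm \cite{AL} proved a local law on a mesoscopic scale for random polynomial phases of degree at least $18$. For general independent columns, anisotropic local laws and Tracy--Widom limits are now known under strong concentration of quadratic forms \cite{FMPW,MM,CL}. Concentration at the Hilbert--Schmidt scale with overwhelming probability fails for exponents of polynomial size, because a column of \eqref{eq:V} is almost parallel to a fixed vector with probability at least of order $1/(k_N-k_1)$. For $\alpha$ slightly above $3/2$, the matrix in fact has polynomially many pairs of almost parallel columns. We know of no earlier limit law for $\lambda_1$ in the case of the squares.

The last step of our proof is the sampling argument of Tao and Vu \cite{TV}. It needs a central limit theorem for columns projected on the orthogonal complement of the other columns, and a tail bound for the rows of the inverse. In \cite{TV} both come from the independence of the entries. We obtain them as follows. First we project out all columns that are noticeably correlated with another column. This is where the exponent $5/2$ is used. We then project out the remaining columns one at a time, following a potential function in the spirit of \cite{SV}. Along this process, a spectral gap keeps the inner products small, and small inner products allow the gap to widen. Once the gap is wide, the moment tensors of a projected column contract to their Gaussian values.

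Section \ref{sec:prelim} fixes notation and collects the tools. Section \ref{sec:pairs} treats the correlated columns and Section \ref{sec:proj} the successive projections. The central limit theorem is proved in Section \ref{sec:gauss}, and the results on the minimum eigenvalue in Section \ref{sec:min}. The last Section is devoted to particular sequences and open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Inner products are linear in the second variable. We write $|\cdot|$ for Euclidean length and for Lebesgue measure on $\T$. The Hilbert--Schmidt norm of a matrix or tensor is $\|\cdot\|$, and the operator norm is $\|\cdot\|_\op$. We identify $v\otimes\bar w$ with the matrix $vw^*$. An event holds \emph{with high probability} if its probability tends to one.

Up to and including Theorem \ref{thm:main} we assume (H1) and (H2), take $N$ large, and set
\[
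a:=\delta/100,\qquad \tau:=N^{-2a},\qquad b:=N^{-3/2-\delta+8a},\qquad \eta:=2N^{-\delta/2}.
\]
Constants $C$ may depend on $\delta$ and on other parameters that have been fixed, but not on $N$ or on the level $n$ introduced below.

\subsection{Additive Energy}

Let $X(x):=(e^{2\pi ik_px})_{p\le N}$ and $X_j:=X(\theta_j)$. The vectors $X_1,\dots,X_N$ are linearly independent almost surely, since their determinant is a nonzero trigonometric polynomial. We have $|X(x)|^2=N$ and
\begin{equation}\label{eq:iso}
\int_\T X(x)X(x)^*\,dx={\bf I}.
\end{equation}
Translating $x$ by $t$ multiplies $X(x)$ by the unitary matrix $\mathrm{diag}(e^{2\pi ik_pt})$. Conjugating a matrix by this unitary and averaging over $t$ leaves its diagonal part. For $f\in L^2(\T)$,
\begin{equation}\label{eq:rep}
\Big\|\int f\,X\otimes X\Big\|^2=\sum_d r_+(d)|\hat f(-d)|^2,\qquad
\Big\|\int f\,X\otimes \bar X\Big\|^2=\sum_d r_-(d)|\hat f(-d)|^2 .
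\end{equation}
Put $K(t):=N^{-1}\sum_pe^{2\pi ik_pt}$, so that $\langle X(x),X(y)\rangle=NK(y-x)$ and $\int|K|^4=\En/N^4$. Define
\[
B:=\{t\in\T:|K(t)|>\tau\},\qquad s(t):=\big(1-|K(t)|^2\big)^{1/2}.
\]
The set $B$ is symmetric and contains $0$. We use Raikov's inequality \cite{Ra}: nonempty compact sets $S,S'\subset\T$ satisfy $|S+S'|\ge\min(1,|S|+|S'|)$.

\begin{lemma}\label{lem:energy}
\begin{enumerate}
\item[(a)] $|B|\le b$, and $|\{t\in B:s(t)\le\sigma\}|\le Cb\sigma$ for every $\sigma>0$.
\item[(b)] For every unit vector $w$, $\;|\{x:|\langle w,X(x)\rangle|>2\tau\sqrt N\}|\le\tau^{-4}b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Markov's inequality gives $|B|\le\tau^{-4}\En/N^4\le b$. The number $\phi(t):=\arcsin s(t)$ is the angle between the complex lines through $X(x)$ and $X(x+t)$. This angle is a metric on lines, so $\phi(t+t')\le\phi(t)+\phi(t')$. For $\beta\le\pi/4$, the sum of $\lfloor\pi/(4\beta)\rfloor$ copies of $\{\phi\le\beta\}$ therefore lies in $\{\phi\le\pi/4\}\subset B$. Raikov's inequality gives $|\{\phi\le\beta\}|\le Cb\beta$. For larger angles we use $|B|\le b$. This proves (a).

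For (b), write $w=w'+w''$, where $w'$ keeps the coordinates of modulus at most $(\tau\sqrt N)^{-1}$. Then $|\langle w'',X(x)\rangle|\le\sum_p|w''_p|\le\tau\sqrt N$ for all $x$. Expanding the fourth power gives $\int|\langle w',X\rangle|^4\le\tau^{-4}\En/N^2$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Random Matrix Theory}

Let ${\bf G}_m$ be the $m\times m$ matrix of independent standard complex Gaussians. For each fixed $k$, the $k$ smallest eigenvalues of $m{\bf G}_m^*{\bf G}_m$ converge jointly in distribution as $m\to\infty$. The limit $(\beta_1,\dots,\beta_k)$ consists of the first points of a Bessel point process on $(0,\infty)$, and $\PP(\beta_1>t)=e^{-t}$ (see \cite{Ed,Fo}).

We also need the noncommutative Burkholder inequality of Junge and Xu \cite{JX}. Let $A_j$ be a finite martingale difference sequence of self--adjoint trace class operators, and let $\E_j$ denote conditional expectation given the past of $A_j$. For $2\le r<\infty$, with $\|\cdot\|_{S_r}$ the Schatten norm,
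\begin{equation}\label{eq:JX}
\E\Big\|\sum_jA_j\Big\|_{S_r}^r\le C_r\Big(\E\Big\|\sum_j\E_jA_j^2\Big\|_{S_{r/2}}^{r/2}+\sum_j\E\|A_j\|_{S_r}^r\Big).
\end{equation}

\section{Close Pairs of Phases}\label{sec:pairs}

Call two distinct indices $i,j$ \emph{close} if $\theta_i-\theta_j\in B$, and call an index \emph{isolated} if it is close to no other. Let $n_0$ be the number of isolated indices. We relabel the columns so that the isolated ones are $1,\dots,n_0$, in their original order. For $0\le n\le N$ define
\[
H_n:=\{X_{n+1},\dots,X_N\}^\perp ,
\]
and let $P_n$ be the orthogonal projection on $H_n$. We call $n=\dim H_n$ the \emph{level}. For $j>n$ put
\[
y_j(n):=\mathrm{dist}\big(X_j,\ \mathrm{span}\{X_i:i>n,\ i\ne j\}\big)^{-2}.
\]
Finally, let $B_0:=\{x:|({\bf I}-P_{n_0})X(x)|^2>\tau N\}$.

\begin{lemma}\label{lem:pairs}
With high probability,
\begin{equation}\label{eq:A}
n_0\ge N-\sqrt N,\qquad \sum_{j>n_0}y_j(n_0)\le N^{-\delta/2},\qquad |B_0|\le N^{-1-\delta},
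\end{equation}
and
\begin{equation}\label{eq:defect}
\Big\|\sum_{j=1}^N\int_{\theta_j+B}XX^*\Big\|_\op\le N^{-\delta/2}.
\end{equation}
\end{lemma}

\begin{proof}
The statements do not depend on the labels, so in this proof we use the original i.i.d.\ phases. Note that $N^3b^2=N^{-2\delta+16a}$. The expected number of close pairs is at most $N^2b$, and the probability that two of them share an index is at most $N^3b^2$. So with high probability the close pairs are disjoint and $n_0\ge N-\sqrt N$.

Let $s_{ij}:=s(\theta_i-\theta_j)$. By Lemma \ref{lem:energy}(a), all close pairs have $s_{ij}>N^{-1/2}$, except with probability $CN^{3/2}b$. By the same Lemma,
\begin{equation}\label{eq:sint}
\int_{B\cap\{s>N^{-1/2}\}}\frac{dt}{s(t)}\le Cb\log N,\qquad
\int_{B\cap\{s>N^{-1/2}\}}\frac{dt}{s(t)^2}\le Cb\sqrt N .
\end{equation}
Let $Q_{ij}$ be the projection on the plane spanned by $X_i$ and $X_j$. This plane has an orthonormal basis $X_j/\sqrt N$, $(X_i-cX_j)/(s_{ij}\sqrt N)$ with $|c|\le1$. Hence the diagonal entries of $Q_{ij}$ are at most $5/(Ns_{ij}^2)$, and they sum to $2$. Take two disjoint pairs, condition on their two phase differences, and average over translations. This gives
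\[
\E\big[\Tr(Q_{ij}Q_{i'j'})\mid\theta_i-\theta_j,\ \theta_{i'}-\theta_{j'}\big]
\le\frac{10}{N\max(s_{ij},s_{i'j'})^2}\le\frac{10}{Ns_{ij}s_{i'j'}} .
\]
By \eqref{eq:sint}, the sum of these traces over disjoint close pairs with $s_{ij},s_{i'j'}>N^{-1/2}$ has expectation at most $CN^3b^2\log^2N=o(1)$. Thus, with high probability, the union of the orthonormal bases of all close pairs has Gram matrix within $1/2$ of the identity. Let $\mathcal C$ be the intersection of the events obtained so far. On $\mathcal C$,
\[
{\bf I}-P_{n_0}\preceq2\sum_{\rm close}Q_{ij},\qquad
\sum_{j>n_0}y_j(n_0)\le\sum_{\rm close}\frac4{Ns_{ij}^2}.
\]
By \eqref{eq:sint}, the last sum has expectation at most $CN^{3/2}b$ on $\mathcal C$. This proves the second bound in \eqref{eq:A}.

Next fix $x$ and put $g_{ij}:=|Q_{ij}X(x)|^2/(8\tau^2N)$. Given $\theta_i-\theta_j$, this variable has mean $1/(4\tau^2N)$. By Lemma \ref{lem:energy}(b) it exceeds $1$ with conditional probability at most $2\tau^{-4}b$. On $\mathcal C$, the relation $x\in B_0$ forces $\sum_{\rm close}g_{ij}>1/(16\tau)$. In that case either some close pair has $g_{ij}>1$, or $\prod_{\rm close}(1+g_{ij})\ge2^{1/(16\tau)}$. On $\mathcal C$ the expansion of this product contains only families of disjoint pairs, and disjoint pairs are independent. Therefore
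\[
\E\Big[\one_{\mathcal C}\prod_{\rm close}(1+g_{ij})\Big]\le\exp\Big(\frac{N^2b}{4\tau^2N}\Big)\le e .
\]
Integrating over $x$ we find $\E[\one_{\mathcal C}|B_0|]\le N^2b^2\tau^{-4}+e\,2^{-1/(16\tau)}\le2N^{-1-2\delta+24a}$. This proves the third bound in \eqref{eq:A}.

The summands in \eqref{eq:defect} are independent, with mean $|B|{\bf I}$ and Hilbert--Schmidt norm at most $Nb$. The mean square Hilbert--Schmidt distance from their sum to $N|B|{\bf I}$ is thus at most $N^3b^2$, and \eqref{eq:defect} follows.
\end{proof}

We reveal the isolated phases in the order $\theta_{n_0},\theta_{n_0-1},\dots,\theta_1$. For $n\le n_0$, let $\F_n$ be generated by $n_0$ and $\theta_{n+1},\dots,\theta_N$, and put $U_n:=\bigcup_{j>n}(\theta_j+B)$. Let $\mathcal A\in\F_{n_0}$ be the event \eqref{eq:A}.

\begin{lemma}\label{lem:density}
Given $\F_{n_0}$, the phases $\theta_1,\dots,\theta_{n_0}$ are exchangeable. For $1\le n\le n_0$, the conditional density of $\theta_n$ given $\F_n$ vanishes on $U_n$ and lies in $[1-\eta,1+\eta]$ elsewhere.
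\end{lemma}

\begin{proof}
Given $\F_{n_0}$, the isolated phases are uniformly distributed over the configurations in which none of them is close to any other phase. This law is exchangeable. Given all the other phases, an isolated phase is uniform on the complement of their $B$--neighborhoods, a set of measure at least $1-Nb$. Hence each of $\theta_1,\dots,\theta_n$ has conditional density at most $1+2Nb$ given $\F_n$. It follows that a point $x\notin U_n$ lies in $\bigcup_{i<n}(\theta_i+B)$ with conditional probability at most $2Nb$. The density of $\theta_n$ at $x$ is therefore at least $1-2Nb$. Finally, $2Nb\le\eta$.
\end{proof}

\section{Successive Projections}\label{sec:proj}

Fix $\gamma\in(0,1)$, and fix $q$ so large that $\gamma(aq-1)\ge6$. In this Section we control the projected curve $x\mapsto P_nX(x)$ for $N^\gamma\le n\le n_0$. Expectations are conditional on $\F_{n_0}$, and the bounds are uniform on $\mathcal A$.

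\subsection{Good Levels}

Define
\begin{gather*}
Y_n(x):=n^{-1/2}P_nX(x),\qquad \kappa_n(x,y):=\langle Y_n(x),Y_n(y)\rangle,\\
h_n(x):=\kappa_n(x,x)-1,\qquad \tk_n(x,y):=\kappa_n(x,y)\one_{\{x-y\notin B\}}.
\end{gather*}
We follow these functions on a shrinking subset of $\T$. Start with $\Omega_{n_0}:=\T\setminus(U_{n_0}\cup B_0)$. Given $\Omega_n$, put $\Omega_n':=\Omega_n\setminus(\theta_n+B)$, and let $\Omega_{n-1}$ consist of the $x\in\Omega_n'$ such that
\[
|h_{n-1}(x)|\le(n-1)^{-a},\qquad (n-1)\int_{\Omega_n'}|\tk_{n-1}(x,y)|^q\,dy\le(n-1)^{-aq}.
\]
On $\mathcal A$, the definitions of $B$ and $B_0$ give
\begin{equation}\label{eq:init}
|h_{n_0}|\le2\tau\ \text{ on }\Omega_{n_0},\qquad |\tk_{n_0}|\le3\tau\ \text{ on }\Omega_{n_0}^2 .
\end{equation}
Consequently, at every level $n\le n_0$,
\begin{equation}\label{eq:alive}
|h_n(x)|\le n^{-a},\qquad n\int_{\Omega_n}|\tk_n(x,y)|^q\,dy\le n^{-aq}\qquad(x\in\Omega_n).
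\end{equation}

For $f\in L^2(\T)$ supported in $\Omega_n$, let
\[
M^+_{n,f}:=n\int f\,Y_n\otimes Y_n,\qquad M^-_{n,f}:=n\int f\,Y_n\otimes\bar Y_n .
\]
Every such $f$ is called \emph{admissible} for the sign $+$. It is admissible for the sign $-$ if also $\int f=0$. Let $\varepsilon_n$ be the least number such that $\|M^\pm_{n,f}\|^2\le\varepsilon_nn\|f\|_2^2$ for both signs and all admissible $f$. The quantity $1-\varepsilon_n$ is the spectral gap mentioned in the Introduction. By \eqref{eq:rep} and (H2), we have $\varepsilon_{n_0}\le1-3\delta/4$ on $\mathcal A$.

We call the level $n$ \emph{good} if $\mathcal A$ occurs, if $\theta_j\in\Omega_j$ for $n<j\le n_0$, and if for $n\le j\le n_0$,
\begin{equation}\label{eq:good}
\Big\|\int_{\T\setminus\Omega_j}XX^*\Big\|_\op\le\eta,\qquad
\varepsilon_j\le\omega_j:=\Big(1-\frac{3\delta}4\Big)\Big(\frac j{n_0}\Big)^{\delta/8}+j^{-a/3}.
\end{equation}
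This event belongs to $\F_n$. Note that $\sum_{j\le n_0}\omega_j/j\le C$, and that $\omega_j\le1-\delta/2$ for $j\ge N^\gamma$.

In the next three Lemmas, $n\ge N^\gamma$ is a good level, and we often drop it from the notation. By \eqref{eq:iso} and \eqref{eq:good}, and by taking traces,
\begin{equation}\label{eq:almostiso}
(1-\eta)P_n\preceq n\int_\Omega YY^*\preceq P_n,\qquad |\Omega|\ge1-\eta,\qquad \int_\Omega h=O(\eta).
\end{equation}
We write $\E_z$ for the expectation over $z=\theta_n$, given $\F_n$ and given $\theta_n\in\Omega_n$. By Lemma \ref{lem:density}, $z$ has density $1+O(\eta)$ on $\Omega$. The space $H_{n-1}$ is the orthogonal complement in $H_n$ of
\[
u:=Y(z)/|Y(z)|.
\]
For a tensor $T$ in a product of copies of $H_n$ and $\bar H_n$, let $\pi_i$ project the $i$--th factor on $u$ or on $\bar u$, as appropriate. Let $\Tr_{ij}T$ be the contraction of the factors $i$ and $j$ if one is $H_n$ and the other is $\bar H_n$, and let it be zero otherwise.

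\begin{lemma}\label{lem:pivot}
For every such $\F_n$--measurable tensor and all $i\ne j$,
\[
\E_z\|\pi_iT\|^2=\frac{1+O(n^{-a})}n\|T\|^2,\qquad
\E_z\|\pi_i\pi_jT\|^2\le\frac{\|\Tr_{ij}T\|^2}{n^2}+\frac{\varepsilon_n+Cn^{-a}}n\|T\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:alive} and \eqref{eq:almostiso}, $\|n\E_zuu^*-P_n\|_\op\le Cn^{-a}$. This is the first claim. For the second, we expand the other factors in orthonormal bases and so assume that $T$ has two factors.

Let $T\in H_n\otimes\bar H_n$, and put $g:=\langle Y\otimes\bar Y,T\rangle$ on $\Omega$. The left side is at most $(1+Cn^{-a})\|g\|_2^2$. If $g_0$ is $g$ minus its average over $\Omega$, then
\[
\|g_0\|_2^2=\int_\Omega\bar g_0\,g=\frac1n\langle M^-_{g_0},T\rangle\le\sqrt{\varepsilon_n/n}\;\|g_0\|_2\|T\|.
\]
By \eqref{eq:almostiso}, $\int_\Omega g=n^{-1}\Tr\,T+O(\eta n^{-1/2}\|T\|)$. Since $|\Tr\,T|^2\le n\|T\|^2$, the claim follows. For $T\in H_n\otimes H_n$ we use $g:=\langle Y\otimes Y,T\rangle$ and $M_g^+$, and no average has to be removed. The remaining case follows by conjugation.
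\end{proof}

\subsection{Inner Products}

Let
\[
F_n:=n\iint_{\Omega_n^2}|\tk_n|^q,\qquad G_n:=\int_{\Omega_n}|h_n|^q .
\]
Define $F_n'$ and $G_n'$ like $F_{n-1}$ and $G_{n-1}$, but with the larger set $\Omega_n'$ in place of $\Omega_{n-1}$.

\begin{lemma}\label{lem:kernel}
There is a constant $C_1\ge1$ such that
\begin{align*}
\E_zF_n'&\le\Big(1+\frac1n\Big)F_n+\frac{C_1}n\big(\varepsilon_nF_n+\varepsilon_nG_n+n^{1-2aq}\big),\\
\E_zG_n'&\le\Big(1+\frac1n\Big)G_n+\frac{C_1}n\big(F_n+\varepsilon_nG_n+n^{1-2aq}\big).
\end{align*}
\end{lemma}

\begin{proof}
For a function $f$ on $\Omega$, let $f_0$ be $f$ minus its average, and define
\[
\mathcal Sf(x,y):=\langle Y(x),M^-_{f_0}Y(y)\rangle=n\int_\Omega\kappa(x,t)f_0(t)\kappa(t,y)\,dt .
\]
Since $|Y|^2\le2$ on $\Omega$ and $\|M^-_{f_0}\|_\op\le\|f_0\|_\infty$, we have $|\mathcal Sf|\le4\|f\|_\infty$. By \eqref{eq:almostiso}, both $n\iint|\mathcal Sf|^2$ and $\int|\mathcal Sf(x,x)|^2dx$ are at most $2\|M^-_{f_0}\|^2/n\le2\varepsilon_n\|f\|_2^2$. The Riesz--Thorin Theorem gives, for $r\ge2$,
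\begin{equation}\label{eq:RT}
n\iint_{\Omega^2}|\mathcal Sf|^r+\int_\Omega|\mathcal Sf(x,x)|^r\,dx\le C_r\,\varepsilon_n\int_\Omega|f|^r .
\end{equation}

For $x,y\in\Omega$ put
\[
v(x,y):=\frac1{n-1}\Big(\kappa(x,y)-n\,\frac{\tk(x,z)\tk(z,y)}{1+h(z)}\Big).
\]
If $x,y\in\Omega'_n$, the tildes have no effect and $\kappa_{n-1}=\kappa+v$. Hence
\[
F_n'\le n\iint_{\Omega^2}|\tk+v|^q,\qquad G_n'\le\int_\Omega|h(x)+v(x,x)|^q\,dx .
\]
For a complex number $\zeta$, Taylor's formula bounds $\E_z|\zeta+v|^q$ by
\[
|\zeta|^q+q|\zeta|^{q-1}|\E_zv|+C\big(|\zeta|^{q-2}\E_z|v|^2+\E_z|v|^q\big).
\]
By Young's inequality,
\begin{equation}\label{eq:young}
\E_z|\zeta+v|^q\le\Big(1+\frac1n\Big)|\zeta|^q+\frac Cn\Big(|n\E_zv|^q+(n\E_z|v|^2)^{q/2}+n\E_z|v|^q\Big).
\end{equation}
It remains to integrate the last three terms, against $n\,dx\,dy$ for $F'_n$ and along the diagonal for $G'_n$.

\emph{The mean.} We have $n\int|\kappa(x,t)\kappa(t,y)|\,dt\le2$ and $(1+h)^{-1}=1-h+O(n^{-2a})$. Removing the tildes from $v$ changes $n\E_zv$ by $O(nb)$. Together with \eqref{eq:almostiso}, this gives
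\[
(n-1)\E_zv(x,y)=\mathcal Sh(x,y)+O(n^{-2a}).
\]
By \eqref{eq:RT}, both integrals of $|n\E_zv|^q$ are at most $C(\varepsilon_nG_n+n^{1-2aq})$.

\emph{The second moment.} The function $g_x:=|\tk(x,\cdot)|^2$ has average $O(1/n)$. Therefore
\[
n\E_z|v(x,y)|^2\le\frac Cn+Cn\int_\Omega g_x(t)|\kappa(t,y)|^2dt\le\frac Cn+C|\mathcal Sg_x(y,y)| .
\]
We apply \eqref{eq:RT} to $g_x$ with $r=q/2$ and integrate over $x$. The integral of $(n\E_z|v|^2)^{q/2}$ against $n\,dx\,dy$ is thus at most $C(\varepsilon_nF_n+n^{1-q/2})$. On the diagonal we use Jensen's inequality for the measure $n|\tk(x,t)|^2dt$, whose mass is at most $2$:
\[
\Big(n\int_\Omega|\tk(x,t)|^4dt\Big)^{q/2}\le Cn\int_\Omega|\tk(x,t)|^{q+2}dt\le Cn\int_\Omega|\tk(x,t)|^qdt .
\]
So the diagonal integral is at most $C(F_n+n^{-q/2})$.

\emph{The $q$--th moment.} By \eqref{eq:alive} at the point $z$,
\[
n\iint_{\Omega^2}n\E_z|v|^q\le Cn^{2-q}+C\,\E_z\Big(n\int_\Omega|\tk(x,z)|^qdx\Big)^2\le Cn^{1-2aq}.
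\]
Since $|\tk|\le2$, the diagonal integral is at most $C(n^{1-q}+F_n)$. Substituting these bounds in \eqref{eq:young} completes the proof.
\end{proof}

\subsection{The Spectral Gap}

Fix a sign and omit it from the notation. The operator $\pi:=\pi_1+\pi_2-\pi_1\pi_2$ is an orthogonal projection. Define a positive operator $\Xi_n$ on $L^2(\T)$ by
\[
\langle f,\Xi_nf\rangle:=\big\|\pi M_{n,f\one_{\Omega_n'}}\big\|^2 .
\]
If $f$ is supported in $\Omega_{n-1}$, then $M_{n-1,f}=(1-\pi)M_{n,f}$, so that
\begin{equation}\label{eq:decrement}
\|M_{n-1,f}\|^2=\|M_{n,f}\|^2-\langle f,\Xi_nf\rangle .
\end{equation}

\begin{lemma}\label{lem:gap}
For every $z\in\Omega_n$ we have $\|\Xi_n\|_\op\le Cn^{1-2a}$ and $\Tr\,\Xi_n\le4n$. Moreover $\|\E_z\Xi_n\|_\op\le C$, and every admissible $f$ with $\|f\|_2=1$ satisfies
\begin{equation}\label{eq:drift}
\langle f,(\E_z\Xi_n)f\rangle\ge\frac{2-\varepsilon_n}n\|M_{n,f}\|^2-Cn^{-a}.
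\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $w\in H_n$ write $w(x):=\langle X(x),w\rangle$. Then $\int_\T|w(x)|^2dx=1$, and $|w(x)|^2\le2n$ on $\Omega$. For $g$ supported in $\Omega$ and $i=1,2$, duality gives
\begin{equation}\label{eq:dual}
\|\pi_iM_g\|\le\sup_w\int|g(x)u(x)w(x)|\,dx\le\Big(\int|g(x)u(x)|^2dx\Big)^{1/2}.
\end{equation}
On $\Omega_n'$ we have $|u(x)|^2\le2n|\tk(x,z)|^2$. By H\"older's inequality and \eqref{eq:alive},
\[
\int_{\Omega_n'}|u(x)|^2|w(x)|^2dx\le\Big(2n\int_{\Omega_n'}|u(x)|^qdx\Big)^{2/q}\le Cn^{1-2a}.
\]
The first inequality in \eqref{eq:dual} now gives the bound on $\|\Xi_n\|_\op$. The trace is at most $2\int_{\Omega_n'}|u(x)|^2|P_nX(x)|^2dx\le4n$. By Lemma \ref{lem:pivot}, $\E_z|u(x)|^2\le C$ on $\Omega$, so \eqref{eq:dual} also gives $\|\E_z\Xi_n\|_\op\le C$.

Let $f$ be admissible with norm one, so that $\|M_f\|^2\le n$. For the sign $-$ we have $\Tr\,M_f=n\int fh=O(n^{1-a})$. For either sign, Lemma \ref{lem:pivot} gives $\E_z\|\pi M_f\|^2\le C$ and
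\[
\E_z\|\pi M_f\|^2=\E_z\big(\|\pi_1M_f\|^2+\|\pi_2M_f\|^2-\|\pi_1\pi_2M_f\|^2\big)\ge\frac{2-\varepsilon_n}n\|M_f\|^2-Cn^{-a}.
\]
By \eqref{eq:dual}, $\E_z\|\pi M_{f\one_{z+B}}\|^2\le4n\,\E_z\int_{z+B}|f|^2\le Cnb$. Replacing $f$ by $f\one_{\Omega_n'}$ therefore changes $\E_z\|\pi M_f\|^2$ by $O(\sqrt{nb})=O(n^{-a})$.
\end{proof}

We can now combine these estimates.

\begin{prop}\label{prop:good}
With high probability, every level $n$ with $N^\gamma\le n\le n_0$ is good and has $\theta_n\in\Omega_n$.
\end{prop}

\begin{proof}
Throughout the proof the levels are at least $N^\gamma$. Let $I_n$ be the indicator that $n$ is good and $\theta_n\in\Omega_n$. Put $\Psi_n:=F_n+G_n/C_1$ and $\Psi_n':=F_n'+G_n'/C_1$, so that $\Psi_{n-1}\le\Psi_n'$. By Lemma \ref{lem:kernel},
\[
\E[\Psi_{n-1};\,n-1\text{ good}]\le\E[I_n\Psi_n']\le\Big(1+\frac{2+C\omega_n}n\Big)\E[\Psi_n;\,n\text{ good}]+Cn^{-2aq}.
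\]
The product of the growth factors between levels $j$ and $n<j$ is at most $C(j/n)^2$. Also $\Psi_{n_0}\le Cn_0^{1-2aq}$ by \eqref{eq:init}. Since $aq\ge7$, iteration gives $\E[I_n\Psi_n']\le Cn^{1-2aq}$. By Markov's inequality on $\T$,
\[
\E\big[I_n\,|\Omega_n'\setminus\Omega_{n-1}|\big]\le Cn^{aq}\,\E[I_n\Psi_n']\le CN^{-6}.
\]
Hence, with high probability,
\begin{equation}\label{eq:lost}
\sum_nI_n\,|\Omega_n'\setminus\Omega_{n-1}|\le N^{-3}.
\end{equation}
The complement of $\Omega_n$ is the union of $U_n$, $B_0$ and the sets $\Omega_j'\setminus\Omega_{j-1}$ with $j>n$. So Lemma \ref{lem:density} gives
\[
\PP(n\text{ good},\ \theta_n\notin\Omega_n)\le2N^{-1-\delta}+CN^{-5}.
\]
With high probability, therefore, every good level has $\theta_n\in\Omega_n$.

The operators $A_j:=I_j(\Xi_j-\E_z\Xi_j)$ are martingale differences as $j$ decreases. By Lemma \ref{lem:gap}, the sum of their conditional squares over $n'<j\le n$ has operator norm at most $Cn^{2-2a}$ and trace at most $Cn^{3-2a}$. Each of these $A_j$ has operator norm at most $Cn^{1-2a}$ and trace norm at most $8n$. The right side of \eqref{eq:JX} is thus at most $C_rn^{2+(1-a)r}$. We take $r$ large and use a union bound. With high probability, for both signs and all $n'<n$,
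\begin{equation}\label{eq:mart}
\Big\|\sum_{n'<j\le n}A_j\Big\|_\op\le n^{1-a/2}.
\end{equation}

Assume all these events and those of Lemma \ref{lem:pairs}. We show by downward induction that each level $n'$ is good. Suppose that the levels above $n'$ are good. By \eqref{eq:A}, \eqref{eq:defect} and \eqref{eq:lost},
\[
\Big\|\int_{\T\setminus\Omega_{n'}}XX^*\Big\|_\op\le N^{-\delta/2}+N\big(N^{-1-\delta}+N^{-3}\big)\le\eta .
\]
To bound $\varepsilon_{n'}$, consider levels $n'\le m<n\le n_0$ with $t:=(n-m)/n\le\delta/8$. Let $f$ have norm one and be admissible at level $m$. It is then admissible at all higher levels, and $\|M_{j,f}\|\ge\|M_{m,f}\|$ for $j\ge m$. We sum \eqref{eq:decrement} over $m<j\le n$ and use \eqref{eq:drift}, \eqref{eq:mart} and $\varepsilon_j\le1-\delta/2$. This gives
\[
\|M_{m,f}\|^2\le\varepsilon_nn-(1+\delta/2)\,t\,\|M_{m,f}\|^2+Cn^{1-a/2}.
\]
For $t\le\delta/8$ we have $(1-t)(1+(1+\delta/2)t)\ge1+\delta t/4\ge(1-t)^{-\delta/8}$. Taking the supremum over $f$ and the two signs,
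\[
\varepsilon_m\le(m/n)^{\delta/8}\varepsilon_n+Cn^{-a/2}.
\]
We descend from $n_0$ to $n'$ in steps with $\delta/16\le t\le\delta/8$, allowing a shorter last step. The errors are dominated by a geometric series, so
\[
\varepsilon_{n'}\le(n'/n_0)^{\delta/8}\varepsilon_{n_0}+C(n')^{-a/2}\le\omega_{n'} .
\]
Thus $n'$ is good.
\end{proof}

\section{Gaussian Limit of the Projected Columns}\label{sec:gauss}

Let $D_n:=|P_nX_n|^2$. Let $\chi_1,\chi_2,\dots$ be uniform on the unit circle, independent of each other and of the phases. Denote by ${\bf Z}_m$ the $m\times m$ matrix with columns $\chi_jP_mX_j$, $j\le m$, written in an $\F_m$--measurable orthonormal basis of $H_m$. The factors $\chi_j$ do not affect singular values or distances to spans.

\begin{prop}\label{prop:gauss}
\begin{enumerate}
\item[(a)] For every fixed $m$, the matrix ${\bf Z}_m$ converges in distribution to ${\bf G}_m$.
\item[(b)] There is a constant $C$ such that for every fixed $L\ge1$,
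\[
\PP\big(D_n\ge n-n^{1-a}\text{ for all }L<n\le n_0\big)\ge1-C/L-o(1).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Fix an integer $l_0\ge8$ and put
\[
n_1:=\lfloor N^{\delta/(10l_0)}\rfloor,\qquad n_2:=\lfloor n_1^{1/(2l_0)}\rfloor,\qquad n_3:=\lfloor n_2^{a/(4l_0)}\rfloor .
\]
We apply Section \ref{sec:proj} with $\gamma$ so small that $N^\gamma\le n_3$. When $n_1$ is good, let $\nu$ be the uniform distribution on $\Omega_{n_1}$. For $n\le n_1$ and $0\le l\le l_0$ define
\[
T_{l,n}:=\int(P_nXX^*P_n)^{\otimes l}\,d\nu-l!\,\Pi_{l,n},
\]
where $\Pi_{l,n}$ is the projection on the symmetric tensors in $H_n^{\otimes l}$. In particular $T_{0,n}=0$. By Wick's formula, $l!\,\Pi_{l,n}$ is the corresponding moment of a standard complex Gaussian vector in $H_n$. Our goal is to show that $T_{l,n_3}$ is small.

View $T_{l,n}$ as a tensor with $l$ factors $H_n$ and $l$ factors $\bar H_n$. Then $T_{l,n-1}=\prod_{i=1}^{2l}(1-\pi_i)T_{l,n}$. Commuting projections satisfy
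\[
\prod_i(1-\pi_i)\preceq1-\sum_i\pi_i+\sum_{i<j}\pi_i\pi_j .
\]
By symmetry, each of the $l^2$ contractions of opposite factors gives the same partial trace $T^\circ_{l,n}$. At a good level, Lemma \ref{lem:pivot} yields
\begin{equation}\label{eq:tensor}
\E_z\|T_{l,n-1}\|^2\le\Big(1-\frac{2l}n+\frac{C\omega_n}n\Big)\|T_{l,n}\|^2+\frac{l^2}{n^2}\|T^\circ_{l,n}\|^2 .
\end{equation}
We estimate the partial trace in two different ways.

\emph{From $n_1$ to $n_2$.} The partial trace of $\Pi_{l,n}$ is $\frac{n+l-1}l\Pi_{l-1,n}$. Therefore
\[
T^\circ_{l,n}=nT_{l-1,n}+\int nh_n\,(P_nXX^*P_n)^{\otimes(l-1)}d\nu-(l-1)(l-1)!\,\Pi_{l-1,n}.
\]
The matrices $(P_nXX^*P_n)^{\otimes(l-1)}$ have nonnegative inner products with each other. By \eqref{eq:alive}, the part of the integral over $\Omega_n$ thus has norm at most $n^{1-a}(\|T_{l-1,n}\|+Cn^{(l-1)/2})$. The rest has norm at most $C\eta n_1^l\le1$, because $|P_nX|^2\le2n_1$ on $\Omega_{n_1}$. Hence
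\[
\|T^\circ_{l,n}\|^2\le Cn^2\|T_{l-1,n}\|^2+Cn^{l+1-2a}.
\]
Put $v_l(n):=n^{-2l}\E[\|T_{l,n}\|^2;\,n\text{ good}]$. Then \eqref{eq:tensor} becomes
\[
v_l(n-1)\le\Big(1+\frac{C\omega_n}n\Big)v_l(n)+\frac C{n^2}v_{l-1}(n)+Cn^{-l-1-2a}.
\]
For $l\ge1$ we have $\iint|\kappa_{n_1}|^{2l}d\nu\,d\nu\le C\iint|\kappa_{n_1}|^2d\nu\,d\nu\le C/n_1$, and so $v_l(n_1)\le C/n_1$. Since $v_0=0$ and $\sum\omega_n/n\le C$, induction on $l$ gives $v_l(n)\le C(n_1^{-1}+n^{-l-2a})$. In particular,
\begin{equation}\label{eq:n2}
n_2^{-l}\,\E[\|T_{l,n_2}\|^2;\,n_2\text{ good}]\le Cn_2^{-2a}.
\end{equation}

\emph{From $n_2$ to $n_3$.} For operators on the symmetric tensors, the adjoint of the partial trace is $A\mapsto\Pi_{l,n}(A\otimes P_n)\Pi_{l,n}$. It satisfies
\[
\|\Pi_{l,n}(A\otimes P_n)\Pi_{l,n}\|^2\le\Tr\big(\Pi_{l,n}(A^*A\otimes P_n)\big)\le\frac{n+l-1}l\|A\|^2 .
\]
Thus $\|T^\circ_{l,n}\|^2\le\frac{n+l-1}l\|T_{l,n}\|^2$, and the right side of \eqref{eq:tensor} is at most $(1-l/n+C\omega_n/n)\|T_{l,n}\|^2$. Together with \eqref{eq:n2}, this gives
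\[
\E[\|T_{l,n_3}\|^2;\,n_3\text{ good}]\le Cn_3^ln_2^{-2a}\le Cn_3^{-7l_0}.
\]
Further projections can only decrease the norm. By Proposition \ref{prop:good}, there is an event in $\F_{n_3}$ of probability $1-o(1)$ on which $n_3$ is good and
\begin{equation}\label{eq:moments}
\|T_{l,n}\|\le n_3^{-3l_0}\qquad(l\le l_0,\ n\le n_3).
\end{equation}

To prove (a), let $\rho_N$ be the conditional law of $\chi_1P_mX(\theta)$ given $\F_m$, where $\theta$ is an independent uniform phase. The measure $\nu$ is within $\eta$ of Lebesgue measure in total variation. Moments with unequal numbers of conjugated and unconjugated factors vanish because of $\chi_1$. So, with high probability, $\rho_N$ is within $\eta$ of a law whose moments of degree at most $2l_0$ are within $o(1)$ of the Gaussian ones. The law $\rho_N$ does not depend on $l_0$, which is arbitrary. By the method of moments, $\rho_N$ converges weakly in probability to the standard complex Gaussian law. By Lemma \ref{lem:density}, the conditional law of $(\theta_1,\dots,\theta_m)$ given $\F_m$ is within $Cm\eta$ of the uniform law in total variation. This proves (a).

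For (b) take $l_0=8$. When $n\ge n_3$, the inequality follows from Proposition \ref{prop:good} and \eqref{eq:alive}. When $n<n_3$, we take traces in \eqref{eq:moments} and compare with a Gamma variable of shape $n$. This gives $\int(|P_nX|^2-n)^8d\nu\le Cn^4$. By Lemma \ref{lem:density}, on the event \eqref{eq:moments},
\[
\PP(D_n<n-n^{1-a}\mid\F_n)\le Cn^{-2}+C\eta .
\]
Summing over $L<n<n_3$ proves (b), because $n_3\eta\to0$.
\end{proof}

\section{Minimum Eigenvalue}\label{sec:min}

\subsection{Rows of the Inverse}

For $j>n$, let $R_j(n)$ be the vector dual to $X_j$ in the span of $X_{n+1},\dots,X_N$. Then $|R_j(n)|^2=y_j(n)$, and $R_j(n-1)=R_j(n)-\langle X_n,R_j(n)\rangle P_nX_n/D_n$. It follows that
\begin{equation}\label{eq:rows}
y_j(j-1)=\frac1{D_j},\qquad y_j(n-1)=y_j(n)\Big(1+\frac{\xi_{j,n}}{D_n}\Big),\qquad
\xi_{j,n}:=\frac{|\langle R_j(n),X_n\rangle|^2}{|R_j(n)|^2}.
\end{equation}
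By \eqref{eq:iso} and Lemma \ref{lem:density}, $\E[\xi_{j,n}\mid\F_n]\le1+\eta$ for $n\le n_0$. We abbreviate $R_j:=R_j(0)$ and $y_j:=y_j(0)$. The $R_j^*$ are the rows of $(\sqrt N\,{\bf V})^{-1}$. The next Lemma shows that exceptionally long rows are negligible.

\begin{lemma}\label{lem:UI}
For every $\epsilon>0$,
\[
\lim_{t\to\infty}\limsup_{N\to\infty}\PP\Big(\frac1N\sum_{j=1}^N(y_j-t)_+>\epsilon\Big)=0 .
\]
\end{lemma}

\begin{proof}
Fix $L$ with $L^a\ge2$, and fix $\sigma>0$. Put $d_n:=n-n^{1-a}$ for $n>L$ and $d_n:=\sigma$ for $n\le L$. Let
\[
\mathcal D_m:=\mathcal A\cap\{D_n\ge d_n\text{ for }m<n\le n_0\}\in\F_m .
\]
By Proposition \ref{prop:gauss}, $\liminf_N\PP(\mathcal D_0)$ is as close to one as we wish when $L$ is large and $\sigma$ is small. So it suffices to show that
\begin{equation}\label{eq:UIgoal}
\lim_{t\to\infty}\limsup_{N\to\infty}\E\Big[\frac1N\sum_j(y_j-t)_+;\ \mathcal D_0\Big]=0 .
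\end{equation}
Since $\eta\log N\to0$, there is a constant $C_0=C_0(L,\sigma)$ such that, uniformly in $L\le m<j\le N$ and $0\le i\le N$,
\begin{equation}\label{eq:prod}
\prod_{n=1}^i\Big(1+\frac{1+\eta}{d_n}\Big)\le C_0(i+1),\qquad
\frac1{d_j}\prod_{n=m+1}^{j-1}\Big(1+\frac{1+\eta}{d_n}\Big)\le\frac{1+Cm^{-a}+o(1)}{m+1}.
\end{equation}
Fix $m\ge L$. By \eqref{eq:rows}, \eqref{eq:prod} and \eqref{eq:A}, the indices $j>n_0$ contribute at most $2C_0N^{-\delta/2}$ to the expectation in \eqref{eq:UIgoal}. The indices $j\le m$ contribute $O(1/N)$.

For the remaining indices, write $\Av[\,\cdot\,]:=\E[N^{-1}\sum_{m<j\le n_0}\cdot\,]$ and define
\[
\zeta_j:=(m+1)y_j(m),\qquad \Lambda_j:=\frac1{m+1}\prod_{n=1}^m\Big(1+\frac{\xi_{j,n}}{d_n}\Big).
\]
On $\mathcal D_0$ we have $y_j\le\zeta_j\Lambda_j$, and hence
\begin{equation}\label{eq:split}
(y_j-t)_+\le(2\Lambda_j-t)_++(\zeta_j-2)_+\Lambda_j .
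\end{equation}
Given $\F_{n_0}$, the law of $(\zeta_j,\Lambda_j)$ is the same for all $m<j\le n_0$, by exchangeability. For $j=m+1$, the dual vectors involved lie in $H_{m+1}$, so this pair is an almost everywhere continuous function of ${\bf Z}_{m+1}$. By Proposition \ref{prop:gauss}(a), $\zeta_{m+1}$ converges in distribution to $(m+1)/\Gamma_{m+1}$, where $\Gamma_{m+1}$ is a Gamma variable of shape $m+1$. Likewise $\Lambda_{m+1}$ converges to the variable $\Lambda$ obtained by replacing the $\xi_{j,n}$ with independent exponentials of mean one.

Successive conditioning gives $\limsup_N\Av[\Lambda_j]\le\E\Lambda$, while $\Av[\min(2\Lambda_j,t)]\to\E\min(2\Lambda,t)$. Subtracting,
\[
\limsup_N\Av[(2\Lambda_j-t)_+]\le\E(2\Lambda-t)_+ .
\]
The right side tends to zero as $t\to\infty$. Similarly, \eqref{eq:rows}, \eqref{eq:prod} and Proposition \ref{prop:gauss}(b) give
\begin{gather*}
\Av[\zeta_j\one_{\mathcal D_m}]\le1+Cm^{-a}+o(1),\\
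\Av[\min(\zeta_j,2)\one_{\mathcal D_m}]\ge\E\min\Big(\frac{m+1}{\Gamma_{m+1}},2\Big)-\frac Cm-o(1).
\end{gather*}
Hence $\limsup_N\Av[(\zeta_j-2)_+\one_{\mathcal D_m}]\le c_m$, where $c_m\to0$ as $m\to\infty$. Finally, $\E[\Lambda_j\mid\F_m]\le C_0$. By \eqref{eq:split}, the double limit in \eqref{eq:UIgoal} is at most $C_0c_m$. Since $m$ is arbitrary, it is zero.
\end{proof}

\subsection{The Limit Distribution}

We have now assembled everything needed for the main result.

\begin{theorem}\label{thm:main}
Let ${\bf V}$ be the $N\times N$ matrix \eqref{eq:V} with independent uniform phases, and suppose that the exponents satisfy {\rm(H1)} and {\rm(H2)}. Then for every fixed $k$,
\[
\big(N^2\lambda_1,\dots,N^2\lambda_k\big)\Rightarrow(\beta_1,\dots,\beta_k),
\]
where the right side is the limit for complex Gaussian matrices. In particular, $\PP(N^2\lambda_1>t)\to e^{-t}$ for all $t\ge0$.
\end{theorem}

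\begin{proof}
We use the sampling argument of \cite{TV}. Return to the original labels of the columns, and set
\[
{\bf W}:=\frac1N\sum_{j=1}^NR_jR_j^*=\frac1{N^2}({\bf V}{\bf V}^*)^{-1},\qquad {\bf W}_m:=\frac1m\sum_{j=1}^mR_jR_j^* .
\]
Given the unordered set of phases, $R_1,\dots,R_m$ is a uniform sample without replacement from the $N$ dual vectors. Split $R_jR_j^*$ into $\min(1,t/y_j)R_jR_j^*$, which has norm at most $t$, and a remainder of norm $(y_j-t)_+$. The variance bound for a sample mean shows that the conditional expectation of $\|{\bf W}-{\bf W}_m\|$ is at most
\[
\frac t{\sqrt m}+\frac2N\sum_{j=1}^N(y_j-t)_+ .
\]
By Lemma \ref{lem:UI}, for every $\epsilon>0$,
\begin{equation}\label{eq:approx}
\lim_{m\to\infty}\limsup_{N\to\infty}\PP(\|{\bf W}-{\bf W}_m\|>\epsilon)=0 .
\end{equation}

For fixed $m$, the first $m$ indices are isolated with probability at least $1-mNb$, and in that case the relabeling does not move them. The vectors $R_1,\dots,R_m$ are then the basis of $H_m$ dual to $P_mX_1,\dots,P_mX_m$. So the nonzero eigenvalues of ${\bf W}_m$ are those of $(m{\bf Z}_m{\bf Z}_m^*)^{-1}$. By Proposition \ref{prop:gauss}(a), they converge in distribution to the eigenvalues of $(m{\bf G}_m{\bf G}_m^*)^{-1}$. As $m\to\infty$, the $k$ largest of these converge to $(1/\beta_1,\dots,1/\beta_k)$. By \eqref{eq:approx}, Weyl's inequality and \cite[Theorem 4.2]{Bi}, the $k$ largest eigenvalues of ${\bf W}$ have the same limit. These eigenvalues are $1/(N^2\lambda_1),\dots,1/(N^2\lambda_k)$.
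\end{proof}

\subsection{An Upper Bound for Slowly Growing Exponents}

We now drop (H1) and (H2). The bound $\lambda_1=O(N^{-2})$ was obtained in \cite{TW} for the classical exponents by looking at the two nearest phases. Projecting away the other columns turns that idea into the following estimate.

\begin{theorem}\label{thm:upper}
Let the exponents be arbitrary distinct integers, and put $\Delta:=k_N-k_1$. For all $\sigma,t>0$,
\[
\liminf_{N\to\infty}\PP\big(\lambda_1\le t\sigma^2\Delta^2N^{-5}\big)\ge1-e^{-\sigma}-\frac{8\pi^2\sigma}t .
\]
If $\Delta=o(N^{3/2})$, then $N^2\lambda_1\to0$ in probability. If $\Delta=O(N^{3/2})$, then \eqref{eq:exp} fails.
\end{theorem}

\begin{proof}
Subtracting $k_1$ from all exponents does not change the singular values, so assume $k_1=0$. Call a pair of phases \emph{near} if their distance on $\T$ is at most $\sigma/N^2$. There is no near pair with probability $(1-\sigma/N)^{N-1}\to e^{-\sigma}$. The expected number of near pairs is at most $\sigma$.

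For a pair $i,j$, let $P$ be the rank two projection on the orthogonal complement of the other $N-2$ columns. Then
\[
N\lambda_1\le\mathrm{dist}\big(X_i,\mathrm{span}\{X_{i'}:i'\ne i\}\big)^2\le|P(X_i-X_j)|^2 .
\]
Condition on the other phases and on $\theta_i-\theta_j$, and suppose that the pair is near. Averaging over translations of the pair shows that the right side has conditional mean
\[
\sum_pP_{pp}\,|e^{2\pi ik_p(\theta_i-\theta_j)}-1|^2\le8\pi^2\sigma^2\Delta^2N^{-4}.
\]
So the expected number of near pairs with $|P(X_i-X_j)|^2>t\sigma^2\Delta^2N^{-4}$ is at most $8\pi^2\sigma/t$. This proves the inequality.

Taking $\sigma$ large and then $t$ large shows that $N^5\lambda_1/\Delta^2$ is bounded in probability, which gives the second claim. If $\Delta=O(N^{3/2})$, take $t=32\pi^2$ and $\sigma$ small. We obtain $\liminf_N\PP(N^2\lambda_1\le C\sigma^2)\ge\sigma/2$ with $C$ independent of $\sigma$. The law \eqref{eq:exp} gives this event limiting probability at most $C\sigma^2$, which is smaller than $\sigma/2$ for small $\sigma$.
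\end{proof}

\section{Powers and Polynomials}\label{sec:examples}

We apply the previous results to the sequences considered in \cite{TW}.

\begin{example}
Suppose that each nonzero difference $k_p-k_{p'}$ occurs only once, as it does for $k_p=2^p$. Then $\En\le2N^2$ and $r_+\le2$, so Theorem \ref{thm:main} applies. On the other hand, if $k_p$ is the $p$--th prime, then $N^2\lambda_1\to0$ in probability by Theorem \ref{thm:upper}.
\end{example}

For non--integer powers we use a Theorem of Robert and Sargos \cite[Theorem 2]{RS}. Fix a real $\alpha\ne0,1$ and $\epsilon>0$. Uniformly in $M\ge2$ and $\sigma>0$, the number of integer quadruples in $(M,2M]^4$ with $|p_1^\alpha+p_2^\alpha-p_3^\alpha-p_4^\alpha|\le\sigma M^\alpha$ is $O(M^{2+\epsilon}+\sigma M^{4+\epsilon})$.

\begin{theorem}\label{thm:power}
\begin{enumerate}
\item[(a)] Let $k_p=f(p)$, where $f$ is a fixed polynomial of degree at least two whose values at $1,2,\dots$ are increasing integers. Then the conclusion of Theorem \ref{thm:main} holds.
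\item[(b)] Let $k_p=\lfloor p^\alpha\rfloor$ with $\alpha\ge1$. If $\alpha>3/2$, the conclusion of Theorem \ref{thm:main} holds. If $\alpha\le3/2$, the law \eqref{eq:exp} fails.
\item[(c)] Theorem \ref{thm:main} becomes false if {\rm(H1)} is replaced by $\En\le N^c$ for any $c>5/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $k_p\sim c_0p^\alpha$ with $c_0>0$ and $\alpha>1$. The empirical distribution of the numbers $k_p/k_N$ converges to the law of $U^\alpha$, where $U$ is uniform on $[0,1]$. If $\max_dr_+(d)/N$ tended to one along a subsequence, this law would be invariant under a reflection. That is impossible, because its density is strictly decreasing on $(0,1)$. So the first half of (H2) holds, for some $\delta$, in all the cases with $\alpha>1$.

In (a), let $c_1$ be a common denominator of the coefficients of $f$. If $f(p+h)-f(p)=d\ne0$, then $h$ divides $c_1d$, and each $h$ allows fewer than $\deg f$ values of $p$. The divisor bound gives $\max_{d\ne0}r_-(d)=N^{o(1)}$. Hence $\En\le N^{2+o(1)}$, and both hypotheses hold.

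Now let $k_p=\lfloor p^\alpha\rfloor$ with $\alpha>1$. Suppose that $r_-(d)/N\to1$ along a subsequence, for some $d=d_N>0$. Then $d=o(N^\alpha)$, since otherwise a positive proportion of the $k_p$ would satisfy $k_p+d>k_N$. A solution of $k_{p+h}-k_p=d$ with $N/2\le p<p+h\le N$ has $h\asymp dN^{1-\alpha}=o(N)$. For fixed $h$, the function $x\mapsto(x+h)^\alpha-x^\alpha$ has derivative of order $hN^{\alpha-2}$ in this range, and its value at $p$ must be within $1$ of $d$. This allows $O(1+N^{2-\alpha}/h)$ values of $p$. Summing over $h$ gives $o(N)$ solutions. Thus $r_-(d)\le N/2+o(N)$, a contradiction, and (H2) holds.

By \cite{RS} with $\sigma=2M^{-\alpha}$, the exponents with $M<p\le2M$ have energy $O(M^{2+\epsilon}+M^{4-\alpha+\epsilon})$. The fourth root of the energy is an $L^4$ norm, so it is subadditive over dyadic blocks. Therefore
\[
\En\le N^{\max(2,\,4-\alpha)+o(1)} .
\]
For $\alpha>3/2$ this gives (H1), and Theorem \ref{thm:main} applies. For $1\le\alpha\le3/2$, Theorem \ref{thm:upper} shows that \eqref{eq:exp} fails. This proves (b). At $\alpha=3/2$ condition (H2) holds and $\En\le N^{5/2+o(1)}$, which proves (c).
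\end{proof}

\begin{remark}
The two halves of (H2) play different roles. If the set of exponents is invariant under a reflection, then multiplying ${\bf V}$ on both sides by unitary matrices makes it real. One should then expect Edelman's real law, although we have not proved it. The condition on translations supplies the initial spectral gap, and we do not know whether it can be removed.
\end{remark}

Theorem \ref{thm:main} gives no rate of convergence, and it does not cover energies of size $N^{5/2-o(1)}$. For $k_p=\lfloor p^\alpha\rfloor$ with $1<\alpha\le3/2$, Theorem \ref{thm:upper} shows that $\lambda_1$ is at most of order $N^{2\alpha-5}$. Is this the true order, and what is the limit distribution at the critical value $\alpha=3/2$?

\end{document}
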